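# Optimal Convergence Rates of the Expected Residual Minimization Method for Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected residual minimization (ERM) formulation of a stochastic linear complementarity problem is usually solved by replacing the distribution of its $m$ random parameters with $N$ observations. We determine the best exponent $\alpha$ for which the mean error of the resulting solutions can be $N^{-\alpha+o(1)}$. We consider problems with polynomial data, a smooth density on a cube and quadratic growth. We allow all randomized choices of observations and nonnegative weights that do not depend on the data. For data of degree two or more, the exponent is $\frac12+\frac1{2m}$ for the "min" function and $\frac12+\frac3{2m}$ for the Fischer-Burmeister function. For affine data, it is $1$ and $1+\frac1m$, respectively. One lattice rule attains all four exponents. The lower bounds hold already for four variables and a fixed $R_0$ matrix. Their main ingredient is a lower bound for the $L^1$ discrepancy with respect to paraboloids, whose exponent is sharp in every dimension.

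**Key words.** Stochastic linear complementarity problem, expected residual minimization, quasi-Monte Carlo method, convergence rate, discrepancy.

**AMS subject classifications.** 90C33, 90C15, 65D32, 11K38

## 1 Introduction

Let $\omega$ be a random vector with density $\rho$ on $\Omega=[0,1]^m$. The stochastic linear complementarity problem (SLCP) asks for $x\in R^n$ with

$$F(x,\omega):=M(\omega)x+q(\omega)\ge0,\quad x\ge0,\quad x^TF(x,\omega)=0.$$

One vector can rarely meet these conditions for every $\omega$. Chen and Fukushima [4] therefore introduced the *expected residual minimization* (ERM) problem

$$\min_{x\ge0}\ f(x):=\int_\Omega h(x,\omega)\rho(\omega)\,d\omega,\qquad h(x,\omega):=\sum_{i=1}^n\phi(x_i,F_i(x,\omega))^2. \tag{1.1}$$

Here $\phi(a,b)$ is either $\min(a,b)$ or the Fischer-Burmeister (FB) function $a+b-\sqrt{a^2+b^2}$. They approximated (1.1) by

$$\min_{x\ge0}\ f_N(x):=\sum_{j=1}^Np_j\,h(x,\omega^j), \tag{1.2}$$

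with quasi-Monte Carlo points $\omega^j$ and weights $p_j=\rho(\omega^j)/N$, and proved convergence under an $R_0$ condition. Existence and robustness of solutions were studied further in [5, 9].

These results do not say how many observations are needed, how they should be placed, or whether the choice of $\phi$ matters. The difficulty is that the integrands have kinks, so the usual quasi-Monte Carlo error bounds do not apply. For two-stage stochastic programs, Heitsch, Leövey and Römisch [12] address this difficulty through the smoothness of low-order ANOVA terms. For discontinuous integrands, He and Wang [11] obtain the order $N^{-1/2-1/(4m-2)+\varepsilon}$ with scrambled nets. Colzani, Gigante and Travaglini [7] show that suitable lattices have discrepancy $O(N^{-1}\log^mN)$ for polyhedra with prescribed facet directions.

The classical lower bounds for curved sets, such as those of Beck [1], concern the mean square discrepancy. They do not bound the mean error from below, and the difference is real. The mean square discrepancy of half-spaces is polynomially larger than $N^{-1}$, whereas their $L^1$ discrepancy in a cube can be $N^{-1}$ up to logarithms [2, 6].

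In this paper we find the optimal exponents for (1.2). We assume that $\rho$ is the restriction to $\Omega$ of a $C^\infty$ function. For a given $\phi$, let $\mathcal P_d(H)$ be the class of data $(M,q)$ with the following two properties.

- The entries are polynomials in $\omega$ of degree at most $d$, with coefficients bounded by $H$.
- There is an $x^*\ge0$ with $\|x^*\|\le H$ such that

$$f(x)-f(x^*)\ge H^{-1}\|x-x^*\|^2\qquad\text{for all }x\ge0. \tag{1.3}$$

If $M(\bar\omega)$ is an $R_0$ matrix and $\rho(\bar\omega)>0$ for some $\bar\omega$, as in [4], then $f$ grows quadratically at infinity. In that case (1.3) holds for some $H$ exactly when the solution is unique and has local quadratic growth.

An *$N$-point rule* is a possibly random choice of points $\omega^j\in\Omega$ and weights $p_j\ge0$, not all zero. It may depend on $\rho$, $\phi$ and the class, but not on the particular $(M,q)$. Let $S_N$ be the solution set of (1.2). Put $r=0$ for the "min" function and $r=1$ for the FB function, and define

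$$\alpha:=\begin{cases}1+\dfrac rm,& d=1,\\[2mm] \dfrac12+\dfrac{2r+1}{2m},& d\ge2.\end{cases} \tag{1.4}$$

**Theorem 1.1** *Fix $m,n,d,H\ge1$, the smooth density $\rho$, and $\varepsilon>0$. There are constants $c,C>0$ such that the following statements hold.*

1. *For all large primes $N$ and all $(M,q)\in\mathcal P_d(H)$, the lattice rule (2.1) gives a nonempty set $S_N$, and*
$$\mathbf E\max_{x\in S_N}\|x-x^*\|\le CN^{-\alpha+\varepsilon}.$$

2. *Suppose that $n\ge4$ and that $H$ exceeds a constant depending on $m$ and $\rho$. Then every $N$-point rule satisfies*
$$\sup_{(M,q)\in\mathcal P_d(H)}\mathbf E\,\mathrm{dist}(x^*,S_N)\ge cN^{-\alpha-\varepsilon}.$$
*The supremum may be restricted to problems in which $M$ is a fixed $R_0$ matrix.*

**Example 1.** With $m=4$ random parameters, the optimal exponents are as follows. They may be compared with the Monte Carlo exponent $1/2$.

| | affine data | degree $d\ge2$ |
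|---|---|---|
| "min" function | $1$ | $5/8$ |
| FB function | $5/4$ | $7/8$ |

The main part of the work is the lower bound for $d\ge2$. It shows that the gain from $L^2$ to $L^1$ known for half-spaces disappears for paraboloids, in every dimension and for every weighted point set.

Section 2 proves the upper bounds. Section 3 establishes an $L^1$ inequality for a dispersive flow in the plane. Section 4 applies it in $m-1$ coordinate planes to bound the discrepancy, and transfers the bound to SLCPs with a fixed coefficient matrix. Section 5 contains some remarks.

We write $\mathrm e(t)=\exp(2\pi it)$, $t_+=\max(t,0)$ and $t_+^0=1_{t>0}$. The *spectrum* of a function is the support of its Fourier transform. The constants $c,C$ may change from line to line.

## 2 Convergence rates of solutions

Let $N$ be prime and $K_N=\frac13(N/2)^{1/m}$. Call $z\in\{0,\dots,N-1\}^m$ *admissible* if $k^Tz\not\equiv0\pmod N$ for all integer vectors with $0<\|k\|_\infty\le K_N$. There are at most $N/2$ such vectors $k$, and each excludes a fraction $1/N$ of all $z$. Hence at least half of all $z$ are admissible.

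Choose an admissible $z$ and a shift $\Delta\in[0,1)^m$ uniformly and independently. Set

$$\omega^j=u(\{jz/N+\Delta\}),\qquad p_j=\rho(\omega^j)/N,\qquad j=1,\dots,N, \tag{2.1}$$

where braces denote fractional parts and $u(t)=1-|2t-1|$ acts on each coordinate. Both ingredients are known: see [13] for the transformation $u$ and [14] for random choice among good generating vectors.

Write $\nu(g)=\sum_jp_jg(\omega^j)-\int_\Omega g\rho$. Let $\mathcal T_r$ be the set of functions $pP_+^r$, where $p$ and $P$ are polynomials of degrees at most $2d$ and $d$ with coefficients bounded by one.

**Lemma 2.1** *There are deterministic numbers $\eta_N\to0$ such that $|\nu(g)|\le\eta_N$ for all $g\in\mathcal T_0$ and all realizations of (2.1). Moreover, $\mathbf E|\nu(g)|\le CN^{-\alpha+\varepsilon}$ for all $g\in\mathcal T_r$.*

**Proof:** The shifted lattice integrates trigonometric polynomials of coordinate degree at most $K_N$ exactly. Hence, along any sequence of realizations with $N\to\infty$, the measures $\sum p_j\delta_{\omega^j}$ converge weakly to $\rho\,d\omega$.

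Consider also any sequence $p_N1_{P_N>0}\in\mathcal T_0$ with $P_N\ne0$. After normalizing $P_N$ and passing to a subsequence, we have $p_N\to p$ and $P_N\to P\ne0$. The functions converge locally uniformly off the null set $\{P=0\}$ and are uniformly bounded, so their integration errors tend to zero. This proves the first assertion.

Let $g\in\mathcal T_r$ and $G=(g\rho)\circ u$, regarded as a periodic function. In $L^2(d\Delta)$,

$$\nu(g)=\sum_{k\ne0,\ k^Tz\equiv0}\hat G(k)\,\mathrm e(k^T\Delta). \tag{2.2}$$

If $r=1$, then $G$ is Lipschitz on the torus. The function $G$ for $r=0$, and each partial derivative of $G$ for $r=1$, is almost everywhere a sum of boundedly many functions $V=\psi1_Q1_{P>0}$. Here $Q$ is a cube of side $1/2$, $\deg P\le d$, and $\psi$ ranges over a bounded subset of $C_c^\infty(R^m)$. Thus

$$|\hat G(k)|\le\|k\|_\infty^{-r}\sum_V|\hat V(k)|.$$

Each $V$ has uniformly bounded variation on every coordinate circle of the torus. It follows that

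$$\sum_{\|k\|_\infty>K}|\hat V(k)|^2\le\frac CK\quad(K\ge1),\qquad \sum_{k\in NZ^m\setminus\{0\}}|\hat V(k)|^2\le\frac C{N^2}. \tag{2.3}$$

For the first bound, average $\|V(\cdot+te_j)-V\|_2^2\le Ct$ over $0\le t\le1/K$ and use Parseval's identity. For the second, note that the sum over $k_j\in NZ\setminus\{0\}$ is the mean square error of the shifted $N$-point rectangle rule in the $j$th variable.

By (2.3), the terms of (2.2) with $k\in NZ^m$ have root mean square at most $CN^{-1-r}$. Any other $k$ occurs with probability at most $2/N$, and never occurs if $\|k\|_\infty\le K_N$. These terms therefore have root mean square at most $C(N^{-1}K_N^{-1-2r})^{1/2}$. This settles the case $d\ge2$.

If $d=1$, then $V$ is $\psi$ times at most $2m+1$ indicators of half-spaces. Multiplication by such an indicator acts boundedly on $\hat V\in L^s(R^m)$ for $1<s<\infty$, by M. Riesz's theorem on the Hilbert transform. Hence $\|\hat V\|_s\le C_s$.

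Since $\hat V=\hat V*\hat\chi$ for a smooth cutoff $\chi$ equal to one on $\Omega$, we also have $\sum_k|\hat V(k)|^s\le C_s$. Hölder's inequality with $s$ close to one gives $\sum_{\|k\|_\infty\le N}|\hat V(k)|\le CN^\varepsilon$. Among the $k\notin NZ^m$, those with $\|k\|_\infty\le N$ thus contribute at most $CN^{-1+\varepsilon}K_N^{-r}$ to $\mathbf E|\nu(g)|$. The others contribute at most $CN^{-1-r}$ by (2.3). ∎

By a *$\mathcal T_r$-mixture* we mean an integral of elements of $\mathcal T_r$ against a signed measure of total variation at most $C$. Lemma 2.1 extends to mixtures. Suppose that $p$ and $P$ have bounded coefficients. If $\chi$ is bounded and has bounded variation on the range of $P$, then $p\,\chi(P)$ is a $\mathcal T_0$-mixture. If, in addition, $\chi$ is Lipschitz and $\chi'$ has bounded variation there, then it is a $\mathcal T_1$-mixture.

**Proof of Theorem 1.1, Part 1:** By homogeneity of $\phi$, the function $h(x,\cdot)/(1+\|x\|)^2$ is a $\mathcal T_0$-mixture. Hence

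$$|f_N(x)-f(x)|\le C\eta_N(1+\|x\|)^2.$$

Together with (1.3), this shows that, for large $N$, the set $S_N$ is nonempty and lies within $C\sqrt{\eta_N}$ of $x^*$. From now on $x\ge0$ stays in a bounded set, and $y=x-x^*$.

*The FB function.* The function $\psi=\phi^2$ is continuously differentiable, smooth off the origin, and homogeneous of degree two. For $a>0$, its second derivatives are smooth functions of the angle of $(a,b)$. They are therefore bounded and of bounded variation in $b$, uniformly in $a$. For $a=0$, we have $\psi_a=4\min(b,0)$ and $\psi_b=8\min(b,0)$. Consequently, the components of $\nabla_xh(x^*,\cdot)$ are $\mathcal T_1$-mixtures.

On the open segment from $x^*$ to $x$, each coordinate is either positive or identically zero. Taylor's formula then shows that

$$\|y\|^{-2}\big(h(x,\cdot)-h(x^*,\cdot)-\nabla_xh(x^*,\cdot)^Ty\big)$$

is a $\mathcal T_0$-mixture. For $x\in S_N$ we obtain

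$$0\ge f_N(x)-f_N(x^*)\ge(H^{-1}-C\eta_N)\|y\|^2-\|\nu(\nabla_xh(x^*,\cdot))\|\,\|y\|,$$

and Lemma 2.1 gives the result.

*The "min" function.* Here the gradient jumps, but the jump comes from a concave term. Put $t_i=x_i-F_i(x,\omega)$, let $t_i^*$ be its value at $x^*$, and let $s_i=t_i-t_i^*$. Since $\min(x_i,F_i)=x_i-(t_i)_+$, we can write $h(x,\omega)-h(x^*,\omega)=h_1+h_2$, where

$$h_1=2\sum_i\Big[x_i^*y_i+(t_i^*)_+(s_i-y_i)-x_i^*\big((t_i)_+-(t_i^*)_+\big)\Big],$$

$$h_2=\sum_i\Big[y_i^2-2y_i\big((t_i)_+-(t_i^*)_+\big)+(t_i)_+^2-(t_i^*)_+^2-2(t_i^*)_+s_i\Big].$$

The function $h_1$ is concave in $x$. Taylor's formula for $t_+$ and $t_+^2$ shows that $h_1/\|y\|$ and $h_2/\|y\|^2$ are $\mathcal T_0$-mixtures. Let $\bar h_l(x)=\int h_l\rho\,d\omega$. Then $|\bar h_2|\le C\|y\|^2$, and so $\bar h_1\ge-C\|y\|^2$ by (1.3).

Fix a small $\theta>0$, and let $\delta\in[N^{-2},1]$ be a power of two. Put $l_i=(x_i^*-\delta)_+$. Let $\mathcal G_\delta$ be the product grid whose $i$th coordinates are the numbers $l_i+\theta\delta^2(1+\theta)^j$, $j\ge0$, not exceeding $l_i+4\delta$. It has $O(\log^nN)$ points. Hence

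$$Z_\delta:=\delta^{-1}\sum_{v\in\mathcal G_\delta}|\nu(h_1(v,\cdot))|\quad\text{satisfies}\quad\mathbf EZ_\delta\le CN^{-\alpha+\varepsilon}\log^nN.$$

Suppose that $x\in S_N$ and $\delta/2<\|y\|_\infty\le\delta$. Define $x'_i=\max(x_i,l_i+\theta\delta^2)$. Passing from $x$ to $x'$ changes $f$ and $f_N$ by at most $C\theta\delta^2$. Here and in the next two displays, $C$ is independent of $\theta$.

The point $x'$ is a convex combination of grid points $v$ with $|v_i-x_i'|\le\theta(x_i'-l_i)$. Each such $v$ equals $(1-\theta)x'+\theta w$ for some $w\ge0$ with $\|w-x^*\|_\infty\le3\delta$. Concavity of $\bar h_1$ gives

$$\bar h_1(v)\ge(1-\theta)\bar h_1(x')-C\theta\delta^2.$$

The sampled function $\sum_jp_jh_1(\cdot,\omega^j)$ is also concave, so its value at $x'$ is at least its smallest value at these points $v$. Adding the contribution of $h_2$, we find

$$0\ge f_N(x)-f_N(x^*)\ge(1-\theta)(f(x)-f(x^*))-C(\theta+\eta_N)\delta^2-\delta Z_\delta.$$

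For small $\theta$ and large $N$, (1.3) yields $\delta\le8HZ_\delta$. Thus

$$\max_{x\in S_N}\|x-x^*\|\le C\Big(N^{-2}+\sum_\delta Z_\delta\Big).$$

The sum has $O(\log N)$ terms. Taking expectations and renaming $\varepsilon$ completes the proof. ∎

## 3 An $L^1$ inequality for a dispersive flow

The notation of this section is independent of Section 2. Points of the plane are $z=(x,y)$, with dual variables $(\xi,\eta)$. Let $U_t$ be the unitary Fourier multiplier with symbol $\mathrm e(-t\xi^2/\eta)$. Up to a smoothing factor, $U_t$ is integration along a parabola.

**Theorem 3.1** *For any $\varepsilon,A,R>0$ there is a constant $C$ with the following property. If $\lambda\ge1$ and $g\in L^2(R^2)$ has spectrum in $\{\lambda\le\eta\le2\lambda,\ |\xi|\le2\eta\}$, then*

$$\int_{[-R,R]^2}|g|\le C\lambda^\varepsilon\int_1^2\|U_tg\|_1\,dt+C\lambda^{-A}\|g\|_2.$$

For the planar wave equation, the analogous inequality in $L^p$, $4/3\le p\le2$, follows by duality from the local smoothing theorem of Guth, Wang and Zhang [10]. To reach $p=1$, we must discard the parts of $g$ that have large amplitude on a small set, and we do this one scale at a time. The approximation of a thin piece of a cone by a parabolic cylinder is taken from [10, 16]. Lemma 3.1 is a variant of a maximal estimate in [15].

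We use the following two published results.

**(C)** (Córdoba [8].) Fix two side lengths whose ratio is at most $\lambda$, where $\lambda\ge2$. The maximal operator over all centered rectangles with these sides, in all directions, has norm $O(\log\lambda)$ on $L^2(R^2)$.

**(CIW)** (Carbery, Iliopoulou and Wang [3, Theorem 1.2].) Let $d\sigma$ be arc length on a compact arc of a parabola. For every $\varepsilon'>0$, every ball $B$ of radius $R\ge1$ and every weight $w\ge0$,

$$\int_B|\widehat{h\,d\sigma}|^2w\le C_{\varepsilon'}R^{\varepsilon'}\sup_S\Big(\int_Sw^{3/2}\Big)^{2/3}\int|h|^2d\sigma,$$

where $S$ ranges over all $R^{1/2}\times R$ rectangles.

Fix a positive integer $k_0$, on which constants may depend. Let $\lambda$ be large, let $L$ be an integer with $\lambda\le L^{2k_0}\le C\lambda$, and put $\Theta=\lambda^{1/k_0^2}$. A quantity is *negligible* if it is $O(\lambda^{-A})$ for every $A$. A function is *narrow* if its spectrum lies in

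$$|\xi/\eta|\le2,\qquad|\eta/\lambda-1|\le L^{-2}.$$

At level $k\in\{1,\dots,k_0\}$, put $\delta=L^{-k}$ and $\tau=L^{2(k-k_0)}$, so that $c\le\lambda\delta^2\tau\le1$. For $s\in\delta Z\cap[-3,3]$, define

$$\gamma_s(t)=(2st,-s^2t),\qquad\Pi_s=\{z:\ |x|<1/(\lambda\delta),\ |y+sx|<L^2/\lambda\}.$$

Fix an interval $I$ of length $\tau$ and a time $t_0$ with $|t-t_0|\le2\tau$ for all $t\in I$. For $p\in R^2$, the *tube* $T=T_{s,p}\subset R^2\times I$ has the sections

$$T(t)=p+\gamma_s(t)+\Theta\Pi_s.$$

We use this formula for $T(t_0)$ even if $t_0\notin I$. The tube $5T$ is obtained by replacing $\Theta$ with $5\Theta$.

Choose a real smooth function $\varphi$ supported in $[-1,1]$ with $\sum_{l\in Z}\varphi(\cdot-l)^2=1$, and let $\varphi_s$ be the multiplier $\varphi((\xi/\eta-s)/\delta)$. Let $\beta$ be the multiplier $\beta_0(L^2(\eta/\lambda-1))$, where $\beta_0$ is smooth and $1_{[-1,1]}\le\beta_0\le1_{[-2,2]}$. We need the following kernel estimate.

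**(K)** Let $\sigma$ be supported in $[s-\delta,s+\delta]$, with $|\sigma^{(j)}|\le C_j\delta^{-j}$ for all $j$. For $|t|\le2\tau$, the kernel of $\sigma(\xi/\eta)\beta U_t$ has negligible $L^1$ norm outside $\gamma_s(t)+\Theta\Pi_s$.

To see this, substitute $\eta=\lambda(1+b/L^2)$ and $\xi=s\eta+\lambda\delta a$. With $X=x-2st$ and $Y=y+sx-s^2t$, the phase becomes

$$\lambda Y+b\,\frac{\lambda Y}{L^2}+a\,\lambda\delta X-\frac{t\lambda\delta^2a^2}{1+b/L^2}.$$

The last term and the amplitude have bounded derivatives in $(a,b)$ on a bounded support. Integration by parts gives (K).

**Lemma 3.1** *Let $W\subset R^2\times I$ be measurable and $\kappa>0$. The union of the sections $T(t_0)$ over all tubes with $|W\cap5T|\ge\kappa|5T|$ has area at most $C\kappa^{-2}(\log\lambda)^4|W|/\tau$.*

**Proof:** Convolve $1_W$ in $z$ with a nonnegative Schwartz mollifier at scale $\lambda^{-2}$ whose spectrum lies in a ball of radius $C\lambda^2$. Call the result $w$, and set

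$$\mathcal Lw(z)=\sup_{|s|\le3}\Big|\frac1\tau\int_Iw(z+\gamma_s(t-t_0),t)\,dt\Big|.$$

If $z\in T(t_0)$, then $5T(t)\subset z+\gamma_s(t-t_0)+6\Theta\Pi_s$. Hence, for each point $z$ of the union, the mean of $\mathcal Lw$ over some $z+7\Theta\Pi_s$ is at least $c\kappa$. Each $\Pi_s$ lies in a rectangle of comparable area, whose sides are independent of $s$ and have ratio at most $\lambda$. By (C), it suffices to prove

$$\|\mathcal Lw\|_2^2\le C(\log\lambda)^2\tau^{-1}\|w\|_2^2. \tag{3.1}$$

After translating $t$ and dilating $(z,t)$, we may assume that $t_0=0$ and $\tau=1$. For fixed $s$, the Fourier transform of the integral is $V(h(s))$, where

$$h(s)=2s\xi-s^2\eta,\qquad V(\zeta)=\int_I\hat w(\xi,\eta,t)\,\mathrm e(t\zeta)\,dt.$$

The $L^2$ and $L^\infty$ norms of $V$ and $V'$ are at most $Ca$, where $a=\|\hat w(\xi,\eta,\cdot)\|_2$.

Let $D=(1+|\eta|+h'(s)^2)^{1/2}$, so that $|\partial_sD|\le2D^2$. A smooth dyadic partition in $D$ splits $V(h(s))$ into $O(\log\lambda)$ terms $G_l$, each supported where $D\asymp2^l$. We claim that

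$$\int_{|s|\le3,\ D\asymp2^l}\big(|V(h(s))|^2+|V'(h(s))|^2\big)\,ds\le C2^{-l}a^2.$$

Where $|h'|\ge D/2$, this follows by the change of variable $\zeta=h(s)$. On the remaining set we have $1+|\eta|\ge c4^l$ and $|h'|\le C2^l$. Since $h''=-2\eta$, that set has length at most $C2^{-l}$, and the claim follows.

Thus $\int|G_l|^2ds\le C2^{-l}a^2$ and $\int|\partial_sG_l|^2ds\le C2^la^2$. Apply the inequality

$$\sup_s|v|^2\le C\Big(2^l\int|v|^2ds+2^{-l}\int|\partial_sv|^2ds\Big)$$

to the inverse Fourier transform of $G_l$. Plancherel's theorem and summation over $l$ give (3.1). ∎

Now fix $s_0\in[-3,3]$ and use the coordinates $X=x-2s_0t$, $Y=y+s_0x-s_0^2t$ and $t$. In these coordinates, tile $R^2\times I$ by a grid of boxes, called *cells*, with sides $1/(\lambda\delta)$, $L^2/\lambda$ and $\tau/L$.

**Lemma 3.2** *Suppose that $E'\subset R^2\times I$ fills at most a fraction $1/\Theta$ of every cell. If $v$ has spectrum in $\{|\xi/\eta-s_0|\le4L\delta,\ |\eta/\lambda-1|\le2L^{-2}\}$ and $\lambda$ is large, then*

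$$\int_{E'}|U_tv|^2\le\Theta^{-1/2}\tau\|v\|_2^2.$$

**Proof:** Multiply $U_tv$ by a Schwartz function of $t$ adapted to $I$, with modulus at least one on $I$ and spectrum in $[-1/\tau,1/\tau]$. The product $G$ satisfies $\|G\|_2^2\le C\tau\|v\|_2^2$.

Multiply the coordinates $X,Y,t$ by $\lambda L\delta$, $\lambda/L^2$ and $\lambda L^2\delta^2$, respectively. The cells now have sides comparable to $L,1,L$. The spectrum of $G$ in $Y$ lies in an interval of length four. Its spectrum in $(X,t)$ lies within $CL^{-2}$ of the arc $\{(a,-a^2):|a|\le5\}$.

The first of these facts gives $|G|^2\le C|G|^2*(1+Y^2)^{-1}$, with convolution in $Y$. Hence

$$\int_{E'}|G|^2\le C\iiint|G|^2w_Y\,dX\,dt\,dY,\qquad w_Y(X,t)=\int\frac{1_{E'}(X,Y',t)}{1+(Y-Y')^2}\,dY'.$$

The weight $w_Y$ is bounded, and its mean over every square of side $L$ is at most $C/\Theta$. Therefore $\int_Sw_Y^{3/2}\le CL^3/\Theta$ for every $L\times L^2$ rectangle $S$.

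Fix $Y$, and write $G_Y=G(\cdot,Y,\cdot)$. Foliate its spectrum by translates of the arc. The Cauchy-Schwarz inequality in the translation parameter gives a factor $CL^{-2}$. By (CIW) with $R=L^2$, every ball $B$ of radius $L^2$ satisfies

$$\int_B|G_Y|^2w_Y\le CL^{2\varepsilon'}\Theta^{-2/3}\|G_Y\|_2^2.$$

The same estimate applies to $G_Y$ multiplied by a Schwartz function adapted to $B$ with spectrum in a ball of radius $L^{-2}$. Sum these localized estimates over a boundedly overlapping cover of the plane, and integrate in $Y$. A sufficiently small $\varepsilon'$ gives the result. ∎

The next lemma is the central step. It recovers most of a solution from its values outside an arbitrary exceptional set.

**Lemma 3.3** *Let $A>0$, let $\lambda$ be large, and let $E\subset R^2\times I$ have finite measure. One can designate certain tubes as bad, and the others as good, so that the following statements hold.*

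1. *The union of the bad tubes has measure at most $\Theta^9|E|$. The union of their sections at $t_0$ has area at most $\Theta^9|E|/\tau$.*

2. *For every $s_0\in[-3,3]$ and every narrow $v$ with spectrum in $|\xi/\eta-s_0|\le2L\delta$,*
$$\sum_s\int_{\{p:\ T_{s,p}\text{ good}\}}|\varphi_sU_{t_0}v(p+\gamma_s(t_0))|^2dp\le\frac{12}\tau\int_{(R^2\times I)\setminus E}|U_tv|^2+\lambda^{-A}\|v\|_2^2.$$

*The designation does not depend on $t_0$, $s_0$ or $v$.*

**Proof:** No tube is $0$-bad. Let $W_j$ be the union of the $j$-bad tubes. For $j\ge1$, call $T$ *$j$-bad* if

$$|E\cap5T|\ge\Theta^{-4}|5T|\qquad\text{or}\qquad|W_{j-1}\cap5T|\ge|5T|/100.$$

Applying Lemma 3.1 at each time in $I$ gives

$$|W_j|\le C(\log\lambda)^4(\Theta^8|E|+|W_{j-1}|).$$

The bad tubes will be the $J$-bad ones, for a constant $J$ depending on $A$ and $k_0$. Part 1 follows from this recursion and one more use of Lemma 3.1.

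Fix $s_0$. Call a slope $s$, and its tubes, *relevant* if $|s-s_0|\le3L\delta$. For other slopes, $\varphi_sv=0$. Call a cell *heavy* if $E$ fills more than a fraction $1/\Theta$ of it, and let $E'$ be the part of $E$ outside the heavy cells. For fixed $j$, let $O_t$ be the set of $z$ such that $(z,t)$ lies in no heavy cell and in no relevant $(j-1)$-bad tube. We first prove:

$$\text{if $T$ is relevant and not $j$-bad, then }|\{t\in I:\ T(t)\subset O_t\}|\ge\tau/2. \tag{3.2}$$

Let $T$ have slope $s=s_0+a$. Its defining coordinates are $X-2at$ and $Y+aX-a^2t$. On a cell, these vary by at most $7/(\lambda\delta)$ and $3L^2/\lambda$, respectively. Hence a cell that meets $T$ lies in $5T$.

Suppose that $T(t)$ meets a heavy cell for a quarter of the times. Then $5T$ contains at least $L/4$ heavy cells. Its volume is $100\Theta^2L$ times that of a cell, so

$$|E\cap5T|\ge|5T|/(400\Theta^3)\ge\Theta^{-4}|5T|.$$

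This would make $T$ $j$-bad.

For relevant slopes $s,s'$, we have $\Pi_{s'}\subset2\Pi_s$, because $6L\le L^2$. Thus, if a relevant section $T'(t)$ meets $T(t)$, it lies in $5T(t)$ and fills $1/25$ of it. If this happened with some $(j-1)$-bad $T'$ for a quarter of the times, then $T$ would again be $j$-bad. This proves (3.2).

For relevant $s$, define

$$(\mathcal A_tw)(s,p)=(\varphi_s\beta U_{t_0-t}w)(p+\gamma_s(t_0)).$$

This operator has norm at most one from $L^2$ to $\ell^2(L^2)$. The function $b=\mathcal A_tU_tv$ does not depend on $t$, and $\mathcal A_t^*b=U_tv$. By (K) and Young's inequality, restricting the kernel of $\mathcal A_t$ to $z\in T_{s,p}(t)$ changes the operator by a negligible amount $\zeta$ in norm, uniformly for $t\in I$.

Let $b_j$ be the restriction of $b$ to the tubes that are not $j$-bad. Let $\mathcal G_t$ be the set of $(s,p)$ with $T_{s,p}(t)\subset O_t$. The restriction of the kernel gives

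$$\|1_{\mathcal G_t}b\|\le\|1_{O_t}U_tv\|_2+\zeta\|v\|_2,\qquad\|1_{O_t}\mathcal A_t^*(b-b_{j-1})\|_2\le\zeta\|v\|_2.$$

Write $E_t$ and $E_t'$ for the sections of $E$ and $E'$. Since $O_t\cap E_t\subset E'_t$, we obtain

$$\|1_{\mathcal G_t}b\|\le\|1_{E_t^c}U_tv\|_2+\|1_{E_t'}\mathcal A_t^*b_{j-1}\|_2+2\zeta\|v\|_2.$$

Now $\mathcal A_t^*b_{j-1}=U_tv'$, where $\|v'\|_2\le\|b_{j-1}\|$ and $v'$ satisfies the spectral condition of Lemma 3.2. Square the last inequality and average over $I$. By (3.2) and Lemma 3.2,

$$\|b_j\|^2\le\frac6\tau\int_{(R^2\times I)\setminus E}|U_tv|^2+6\Theta^{-1/2}\|b_{j-1}\|^2+24\zeta^2\|v\|_2^2.$$

We have $\|b_0\|\le\|v\|_2$, and $\Theta$ is a fixed power of $\lambda$. A bounded number $J$ of iterations therefore proves Part 2. ∎

**Proof of Theorem 3.1:** For bounded $\lambda$, the last term of the inequality suffices. Otherwise, choose $k_0\ge10/\varepsilon$ and $L=\lceil(2\lambda)^{1/(2k_0)}\rceil$. A smooth partition in $\eta$ splits $g$ into $O(L^2)=O(\lambda^{1/k_0})$ pieces, each narrow for some $\lambda'\in[\lambda,2\lambda]$. These multipliers commute with $U_t$ and are uniformly bounded on $L^1$ and $L^2$. It is thus enough to treat narrow $g$, with $\lambda^{9/k_0}$ in place of $\lambda^\varepsilon$.

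We show that, for every $E\subset R^2\times[1,2]$ of finite measure, there is a set $E^*\subset R^2$ with

$$|E^*|\le\lambda^{9/k_0}|E|,\qquad\int_{R^2\setminus E^*}|g|^2\le C\int_{(R^2\times[1,2])\setminus E}|U_tg|^2+C\lambda^{-2A}\|g\|_2^2. \tag{3.3}$$

For a chain $\mathbf s=(s_1,\dots,s_k)$ of slopes of levels $1,\dots,k$, let $\sigma_{\mathbf s}=\varphi_{s_1}\cdots\varphi_{s_k}$ and $g_{\mathbf s}=\sigma_{\mathbf s}g$. At each level, $\sum\sigma_{\mathbf s}^2\le1$, with equality on the spectrum of $g$.

Set $E_0=E$. At level $k$, divide $[1,2]$ into intervals $I$ of length $\tau$, apply Lemma 3.3 to each $E_{k-1}\cap(R^2\times I)$, and let $E_k$ be the union of all bad tubes. Then $|E_k|\le\Theta^9|E_{k-1}|$. Put

$$\mathcal E_k=\sum_{\mathbf s\text{ of length }k}\int_{(R^2\times[1,2])\setminus E_k}|U_tg_{\mathbf s}|^2.$$

A tube whose axis passes through a point outside $E_k$ is good. Integrate Part 2 of the lemma over $t_0\in I$, and sum over $I$ and over the chains of length $k-1$. This yields

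$$\mathcal E_k\le12\mathcal E_{k-1}+\lambda^{-2A}\|g\|_2^2.$$

At level $k_0$ we have $I=[1,2]$, and we take $t_0=0$ instead. Let $E^*$ be the union of the sections $T(0)$ of the bad tubes. Then $|E^*|\le\Theta^{9k_0}|E|$. Split $g_{\mathbf s}(p)=g'_{\mathbf s}(p)+g''_{\mathbf s}(p)$ according to whether $T_{s_{k_0},p}$ is good or bad. The lemma gives

$$\sum\|g'_{\mathbf s}\|_2^2\le C\mathcal E_0+C\lambda^{-2A}\|g\|_2^2.$$

In the decomposition $g=\sum\sigma_{\mathbf s}\beta g'_{\mathbf s}+\sum\sigma_{\mathbf s}\beta g''_{\mathbf s}$, the first sum has squared norm at most $\sum\|g'_{\mathbf s}\|_2^2$. The number of chains is polynomial in $\lambda$, so (K) shows that the norm of the second sum outside $E^*$ is a negligible multiple of $\|g\|_2$. This proves (3.3).

Finally, take $E=\{|U_tg|>a\}$. Chebyshev's inequality gives

$$|\{|g|>a\}|\le\lambda^{9/k_0}|\{|U_tg|>a\}|+\frac C{a^2}\int_{|U_tg|\le a}|U_tg|^2+\frac{C\lambda^{-2A}}{a^2}\|g\|_2^2.$$

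Integrate over $a>\lambda^{-A}\|g\|_2$. Smaller values of $a$ contribute at most $4R^2\lambda^{-A}\|g\|_2$ to the integral of $|g|$ over the square. The theorem follows. ∎

## 4 Lower bounds for SLCP with fixed coefficient matrix

We consider two families of functions on $\Omega$:

$$Y(\omega)=\omega_i-\sum_{j\ne i}b_j\omega_j\quad(d=1),\qquad Y(\omega)=\omega_i-\sum_{j\ne i}\frac{(\omega_j-b_j)^2}{4t_j}\quad(d\ge2). \tag{4.1}$$

Here $1\le i\le m$, $|b_j|\le B$ and $1\le t_j\le2$, where $B$ is a large constant depending only on $m$. Let $dY$ denote summation over $i$ and integration over the other parameters. For a probability measure $\mu$ on $\Omega$, put $\nu=\mu-\rho\,d\omega$ and

$$\mathcal D(\mu)=\int\!\!\int_{-B}^B\Big|\int_\Omega(Y-c)_+^r\,d\nu\Big|\,dc\,dY.$$

For $r=0$, this is the $L^1$ discrepancy with respect to half-spaces or paraboloids.

**Theorem 4.1** *Let $r\in\{0,1\}$, $\varepsilon>0$, and let $\alpha$ be given by (1.4). There is a $c_0>0$ such that $\mathcal D(\mu)\ge c_0N^{-\alpha-\varepsilon}$ for every $N$ and every probability measure $\mu$ supported on at most $N$ points of $\Omega$.*

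**Proof:** Choose $\chi$ with $\hat\chi\in C_c^\infty(R^m)$ equal to one near zero, and let $\chi_\lambda=\lambda^m\chi(\lambda\,\cdot)$. We first prove that, for large $\lambda$,

$$\|\nu*(\chi_\lambda-\chi_{\lambda/2})\|_{L^1(\Omega)}\le C\lambda^{m\alpha+\varepsilon}\mathcal D(\mu)+C/\lambda. \tag{4.2}$$

A fixed smooth partition of unity, dilated by $\lambda$, splits $\chi_\lambda-\chi_{\lambda/2}$ into finitely many kernels $k$. For each of them we can single out a coordinate $y=\omega_i$, with the remaining coordinates denoted by $x$, so that $\hat k$ is supported in

$$\lambda'\le\pm\eta\le2\lambda',\qquad\|\xi\|_\infty\le2|\eta|,$$

for one choice of sign and some $\lambda'\asymp\lambda$. By conjugation, we may take the positive sign. Write $D=\int(Y-c)_+^rd\nu$, now for all real $b$ and $c$.

*Affine functions.* The image of $\nu$ under $Y$ is $(-\partial_c)^{r+1}D(b,\cdot)$, and its Fourier transform is $\hat\nu(-\eta b,\eta)$. Fourier inversion with $\xi=-\eta b$ gives

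$$\nu*k(x,y)=\int_{\|b\|_\infty\le2}\big(D(b,\cdot)*\kappa_b\big)(y-b^Tx)\,db,$$

where $\hat\kappa_b(\eta)=(-2\pi i\eta)^{r+1}\eta^{m-1}\hat k(-\eta b,\eta)$. We have $|\kappa_b(c)|\le C_A\lambda^{m+r+1}(1+\lambda|c|)^{-A}$ for every $A$. Since $m\alpha=m+r$, this proves (4.2) if $B>2m+1$.

*Quadratic functions.* For fixed $t$, the function $D(t,b,c)$ is the convolution of $\nu$ with $(-c-\sum_jb_j^2/(4t_j))_+^r$. By the Fresnel integral, the Fourier transform of the latter on $\eta>0$ is

$$c_t\,\eta^{-m\alpha}\,\mathrm e\Big(-\sum_jt_j\xi_j^2/\eta\Big),\qquad m\alpha=\frac{m+1}2+r,\qquad|c_t|\asymp1.$$

The oscillating factor is a product of planar symbols. Number the coordinates of $x$ from $1$ to $m-1$, let $U^{(j)}$ act in the $(x_j,y)$-plane, and set

$$G_0=\nu*k,\qquad G_j=U^{(j)}_{t_j}G_{j-1}.$$

Then $G_{m-1}=D(t,\cdot,\cdot)*\kappa_t$, where $\hat\kappa_t=c_t^{-1}\eta^{m\alpha}\hat k$. In particular,

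$$|\kappa_t(z)|\le C_A\lambda^{m\alpha+m}(1+\lambda|z|)^{-A}.$$

Each $G_j$ is bounded by $C\lambda^m$. The phases have bounded gradients on the support of $\hat k$. Integration by parts therefore gives $|G_j(z)|\le C_A(\lambda|z|)^{-A}$ outside a fixed cube $Q=[-R,R]^m\supset\Omega$, with $R$ depending only on $m$.

Let $I_j$ be the integral of $|G_j|$ over $z\in Q$ and $t\in[1,2]^{m-1}$. Apply Theorem 3.1 to the $(x_j,y)$-slices of $G_{j-1}$, and integrate over the other variables. For every $A$, we obtain

$$I_{j-1}\le C\lambda^{\varepsilon/m}I_j+C\lambda^{-A}.$$

The function $D$ grows at most polynomially. If $B\ge R+1$, the bound on $\kappa_t$ thus gives $I_{m-1}\le C\lambda^{m\alpha}\mathcal D(\mu)+C\lambda^{-A}$. Combining these inequalities proves (4.2).

Next, let $\Lambda$ be a power of two between $C_1N^{1/m}$ and $2C_1N^{1/m}$. Choose $a$ with $\int_{|z|>a}|\chi|\le1/8$, and let $V$ be the union of the balls of radius $a/\Lambda$ about the atoms of $\mu$. For large $C_1$, we have

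$$\int_V\rho\le\tfrac18,\qquad\|\rho*\chi_\Lambda-\rho\|_1\le\tfrac18,\qquad\int_{V^c}|\mu*\chi_\Lambda|\le\tfrac18,$$

where $\rho$ is extended by zero. Hence $\|\nu*\chi_\Lambda\|_{L^1(\Omega)}\ge1/2$. Fix a large power of two $\lambda_0$, take $C_1\ge\lambda_0$, and sum (4.2) over dyadic $\lambda\in(\lambda_0,\Lambda]$. This gives

$$\tfrac14\le\|\nu*\chi_{\lambda_0}\|_{L^1(\Omega)}+CN^{\alpha+\varepsilon}\mathcal D(\mu). \tag{4.3}$$

If the theorem were false, there would be measures $\mu_l$ with $N_l^{\alpha+\varepsilon}\mathcal D(\mu_l)\to0$. Pass to a subsequence with $\nu_l\to\nu_\infty$ weakly. For $\theta\in C_c^\infty(-B,B)$,

$$\int\theta(Y)\,d\nu_l=\int\theta^{(r+1)}(c)\int(Y-c)_+^r\,d\nu_l\,dc.$$

It follows that $\int\theta(Y)\,d\nu_\infty=0$ for almost all parameters, and then for all of them by continuity. In particular, $\int\mathrm e(\eta Y)\,d\nu_\infty=0$ for all real $\eta$ and $\|b\|_\infty\le1$.

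In the affine case, $\hat\nu_\infty$ thus vanishes on an open set. In the quadratic case, take all $t_j=1$. The same conclusion then holds for the image of $\nu_\infty$ under the homeomorphism $(x,y)\mapsto(x,y-\|x\|^2/4)$. Fourier transforms of compactly supported measures are analytic, so $\nu_\infty=0$. The right-hand side of (4.3) then tends to zero, a contradiction. ∎

**Remark 4.1.** For $\rho\equiv1$, Lemma 2.1 and Fubini's theorem give point sets with equal weights and $\mathcal D(\mu)\le CN^{-\alpha+\varepsilon}$. The exponent in Theorem 4.1 is therefore sharp.

It remains to show that the solutions of (1.2) detect this discrepancy.

**Proof of Theorem 1.1, Part 2:** It suffices to treat $n=4$, since further variables can be added with $F_i=x_i$. We normalize the weights of the rule to obtain a probability measure $\mu$. This does not change $S_N$.

Let $P=\rho\,d\omega$ and $\bar\rho=\max\rho\ge1$. Choose constants $Z_0$ and $B_1$ so that $[1,B_1]$ contains both $[Z_0-B,Z_0+B]$ and the range of $Z=Y+Z_0$, for every $Y$ in (4.1). Under $P$, each $Z$ has a density bounded by $\bar\rho$.

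Put $K=(4B_1\bar\rho)^{1/2}$, $u=x_1$ and $w=x_2+x_3+x_4$. For a parameter $u_0>0$, define

$$F_2=K(u-u_0)-w,\qquad F_3=K(u_0-u)-w,$$

$$(F_1,F_4)=\begin{cases}(Z(\omega),\ 0),&r=0,\\ (0,\ u-Z(\omega)-x_4),&r=1.\end{cases}$$

The matrix $M$ depends neither on $\omega$ nor on $Y$ or $u_0$. Its second and third rows show that $x\ge0$ and $Mx\ge0$ imply $x=0$, so $M$ is an $R_0$ matrix.

For $s\ge0$ and $0\le a\le w$, both NCP functions satisfy $|\phi(a,-s-w)|\ge2^rs+w$, with equality if $w=0$. Hence the expected residual under $\mu$ is at least $g_\mu(u)+w^2$, and it equals $g_\mu(u)$ if $w=0$, where

$$g_\mu(u)=\begin{cases}K^2(u-u_0)^2+\int\min(u,Z)^2\,d\mu,&r=0,\\ 4K^2(u-u_0)^2+4\int(Z-u)_+^2\,d\mu,&r=1.\end{cases}$$

Thus $S_N$ consists of the vectors $(\hat u,0,0,0)$ for which $\hat u$ minimizes $g_\mu$ on $[0,\infty)$. Every such $\hat u$ is positive, because $g_\mu$ has a negative right derivative at zero.

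The same formulas hold with $P$ in place of $\mu$, and the choice of $K$ gives $g_P''\ge2$ almost everywhere. For $c\in[1/2,B_1+1/2]$, set

$$u_0=\begin{cases}c+K^{-2}c\,P(Z>c),&r=0,\\ c-K^{-2}\int(Z-c)_+\,dP,&r=1.\end{cases}$$

Then $u_0\ge1/4$ and $g_P'(c)=0$. Consequently, $x^*=(c,0,0,0)$ and $f(x)-f(x^*)\ge\|x-x^*\|^2$. All these problems belong to $\mathcal P_d(H)$ once $H$ exceeds a constant depending on $m$ and $\rho$.

Let $e_Y(c)=\mathrm{dist}(x^*,S_N)$ and $D(v)=\int(Z-v)_+^r\,d\nu$. We claim that

$$\int_1^{B_1}|D(v)|\,dv\le C\int_{1/2}^{B_1+1/2}e_Y(c)\,dc. \tag{4.4}$$

For the FB function, subtracting the equations $g_\mu'(\hat u)=0$ and $g_P'(c)=0$ gives $|D(c)|\le(K^2+1)|\hat u-c|$. This proves (4.4).

For the "min" function, the right derivative of $g_\mu$ never exceeds its left derivative. Both therefore vanish at $\hat u$, so that

$$K^2(\hat u-u_0)+\hat u\,\mu(Z>\hat u)=0.$$

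Subtracting the corresponding equation for $c$ yields

$$|\mu(Z>\hat u)-P(Z>c)|\le2(K^2+1)|\hat u-c|. \tag{4.5}$$

Suppose that $v\in[1,B_1]$ and $D(v)>a$, where $0<a<1$. Consider the problem with $c=v-a/(2\bar\rho)$. If $\hat u>v$, then $|\hat u-c|\ge a/(2\bar\rho)$. If $\hat u\le v$, then

$$\mu(Z>\hat u)\ge\mu(Z>v)>P(Z>v)+a\ge P(Z>c)+a/2,$$

and (4.5) applies. In both cases, $e_Y(c)\ge a/C$. If $D(v)<-a$, the same argument works with $c=v+a/(2\bar\rho)$. Hence

$$|\{v\in[1,B_1]:|D(v)|>a\}|\le2\,|\{c:e_Y(c)\ge a/C\}|.$$

Integration over $a$ proves (4.4).

Finally, integrate (4.4) with respect to $dY$. By Theorem 4.1, every realization of the rule satisfies

$$\iint e_Y(c)\,dc\,dY\ge C^{-1}c_0N^{-\alpha-\varepsilon}.$$

The rule does not depend on $(Y,c)$, and the parameter set has finite measure. Taking expectations and using Fubini's theorem completes the proof. ∎

## 5 Concluding remarks

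For polynomial data, a smooth density on a cube and quadratic growth, Theorem 1.1 gives the exact exponent of the worst-case mean error of the discrete ERM method. The weights $\rho(\omega^j)/N$ used in [4] attain it when the points come from (2.1). The two NCP functions have the same order of growth, but the optimal error for the FB function is smaller by a factor $N^{-1/m+o(1)}$. For $m\ge2$, allowing quadratic dependence on $\omega$ lowers the exponent by $(m-1)/(2m)$, and higher degrees cause no further loss.

The results have several limits. We have not tracked how the constants depend on $m$ and $n$, and distributions with unbounded support are not covered. The lower bounds concern the mean error rather than the median, and they do not apply to rules that inspect $M$ and $q$ before choosing the observations. The proof of Theorem 4.1 uses an independent curvature $t_j$ in each direction, so it does not give the corresponding statement for Euclidean balls.

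## References

[1] J. Beck: Irregularities of distribution I, *Acta Math.*, **159** (1987) 1–49.

[2] J. Beck and W.W.L. Chen: Irregularities of point distribution relative to half-planes I, *Mathematika*, **40** (1993) 102–126.

[3] A. Carbery, M. Iliopoulou and H. Wang: Some sharp inequalities of Mizohata–Takeuchi-type, *Rev. Mat. Iberoam.*, **40** (2024) 1387–1418; arXiv:2302.11877.

[4] X. Chen and M. Fukushima: Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.*, **30** (2005) 1022–1038.

[5] X. Chen, C. Zhang and M. Fukushima: Robust solution of monotone stochastic linear complementarity problems, *Math. Programming*, **117** (2009) 51–80.

[6] W.W.L. Chen and G. Travaglini: An $L^1$ estimate for half-space discrepancy, *Acta Arith.*, **146** (2011) 203–214.

[7] L. Colzani, G. Gigante and G. Travaglini: Trigonometric approximation and a general form of the Erdős Turán inequality, *Trans. Amer. Math. Soc.*, **363** (2011) 1101–1123.

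[8] A. Córdoba: The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.*, **99** (1977) 1–22.

[9] H. Fang, X. Chen and M. Fukushima: Stochastic $R_0$ matrix linear complementarity problems, *SIAM J. Optim.*, **18** (2007) 482–506.

[10] L. Guth, H. Wang and R. Zhang: A sharp square function estimate for the cone in $R^3$, *Ann. of Math.*, **192** (2020) 551–581.

[11] Z. He and X. Wang: On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions, *SIAM J. Numer. Anal.*, **53** (2015) 2488–2503.

[12] H. Heitsch, H. Leövey and W. Römisch: Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?, *Comp. Optim. Appl.*, **65** (2016) 567–603.

[13] F.J. Hickernell: Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules, *Monte Carlo and Quasi-Monte Carlo Methods 2000*, Springer, Berlin, 2002, pp. 274–289.

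[14] P. Kritzer, F.Y. Kuo, D. Nuyens and M. Ullrich: Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension, *J. Approx. Theory*, **240** (2019) 96–113.

[15] G. Mockenhaupt, A. Seeger and C.D. Sogge: Wave front sets, local smoothing and Bourgain's circular maximal theorem, *Ann. of Math.*, **136** (1992) 207–218.

[16] M. Pramanik and A. Seeger: $L^p$ regularity of averages over curves and bounds for associated maximal operators, *Amer. J. Math.*, **129** (2007) 61–103.
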